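# Classification with Laplacian Eigenvectors: The Error of the Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplacian Eigenvector method fits $\pm1$ labels by least squares on the first $k$ eigenvectors, and predicts with the sign of the fit. We determine how often this sign is wrong when unlabeled data is unlimited. For a smooth class boundary in dimension $d\geqslant2$, the squared error has order $k^{-1/d}$, but the classification error is $O(k^{-7/(4d)})$. This exponent is optimal, even on a flat torus. On average over parallel shifts of the boundary, the error is $O(k^{-2/d})$. We deduce learning rates for finitely many labels, and find the exact asymptotic error in the box example of Nadler, Srebro and Zhou.

## 1 Introduction and Setup

In this paper we study the classification error of the Eigenvector method of Belkin and Niyogi [3]. Our starting point is an example of Nadler, Srebro and Zhou [13]. They take the uniform density on $[0,1]\times[0,0.8]\times[0,0.6]$ and three targets, which with labels $\pm1$ are
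$$y_1=\operatorname{sign}(x_1-0.5),\qquad y_2=\operatorname{sign}(x_1-x_2/0.8),\qquad y_3=\operatorname{sign}(x_2/0.8-x_3/0.6).$$
They find $y_2$ harder to learn than $y_1$, and $y_3$ harder still, and explain that the cosine eigenfunctions are poorly suited to oblique boundaries. However,
$$y_2=\operatorname{sign}\big(\cos(\pi x_2/0.8)-\cos\pi x_1\big),$$
and in the same way each target is *exactly* the sign of a combination of the first five eigenfunctions. The mistakes are therefore made by the least squares fit. How much of the data does this fit put on the wrong side?

Except in Section 5, which treats the box, we use the following setup. The data has a smooth positive density $p(x)$ on a closed connected Riemannian manifold $\Omega$ of dimension $d\geqslant2$. We write $d\mu=p\,dx$, and $\|\cdot\|$ for the norm of $L^2(\mu)$. The target $y:\Omega\to\{-1,1\}$ changes sign across a nonempty smooth closed hypersurface $\Sigma$, and is locally constant elsewhere. The classification error of a function $f$ is
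$$\operatorname{err}(f)=\mu\{x: y(x)f(x)\leqslant0\}.$$
Constants $c,C>0$ may depend on $\Omega$, $p$ and $\Sigma$, and $\asymp$ denotes equality up to such constants.

## 2 The Eigenvector Method and its Squared Error

As the number of unlabeled points grows and the bandwidth shrinks slowly enough, the eigenvectors of the graph Laplacian $D-W$ converge to the eigenfunctions of
$$\Delta f=-p^{-1}\operatorname{div}(p^2\nabla f),$$
see [8]. We work directly in this limit. Let $\psi_1,\psi_2,\dots$ be any real orthonormal eigenbasis, with eigenvalues $\lambda_1^2\leqslant\lambda_2^2\leqslant\cdots$. Let $S=S_k$ be the projection onto $V_k=\operatorname{span}(\psi_1,\dots,\psi_k)$, let $K(x,z)$ be its kernel, and put $\lambda=\lambda_k$. Throughout, $k$ is large. The local Weyl law [10] gives
$$k\asymp\lambda^d,\qquad K(x,x)\asymp k\quad\text{uniformly in }x.\tag{1}$$
If every point is labeled, the method returns $Sy$. Finitely many labels are considered in Section 6.

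The analyses of this method that we know of concern the squared error, for targets of Sobolev regularity [18, 9]. Squared error controls classification through $\operatorname{err}(f)\leqslant\|y-f\|^2$, but we shall see that this gives only $O(1/\lambda)$. The faster rates for plug-in classifiers in [2] assume a Hölder regression function, whereas ours jumps. In harmonic analysis, eigenfunction expansions of functions with a jump have been studied for their pointwise convergence and Gibbs profile [14, 4, 17]. We are not aware of an estimate there for the measure of the set with the wrong sign.

**The Fit Near the Boundary**

From now on, distances and gradients refer to the original metric tensor divided by $p$, so that $\langle f,\Delta f\rangle=\int|\nabla f|^2d\mu$. Let $s(x)$ be the signed distance to $\Sigma$, positive where $y=1$. Fix $\delta>0$ such that $\{|s|<4\delta\}$ is a tubular neighborhood of $\Sigma$.

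For $|a|\leqslant\delta$, the shifted target $y_a=\operatorname{sign}(s-a)$ has boundary $\Sigma_a=\{s=a\}$ and classification error $\operatorname{err}_a$. Write $d\mu=d\sigma_a\,da$, with $\sigma_a$ a measure on $\Sigma_a$, and let $P(a)=\sigma_a(\Sigma_a)$. In the original metric, $P(a)$ is the area of $\Sigma_a$ weighted by $p^{3/2}$.

Take a smooth cutoff $0\leqslant\chi(s)\leqslant1$, equal to $1$ for $|s|\leqslant2\delta$ and to $0$ for $|s|\geqslant3\delta$. With $\operatorname{Si}(t)=\int_0^t\frac{\sin\tau}{\tau}d\tau$, set
$$G_a=(1-\chi)y+\tfrac2\pi\,\chi\operatorname{Si}(\lambda(s-a)).$$
This is the classical Gibbs profile [14, 17]. It vanishes on $\Sigma_a$ and has the correct sign elsewhere. We need the following bounds on the remainder.

**Lemma 1.** *Let $R_a=Sy_a-G_a$ and $R^*(x)=\sup_{|a|\leqslant\delta}|R_a(x)|$. Then*
$$\|R^*\|\leqslant C/\lambda,\qquad \sup_a\|(\Delta-\lambda^2)R_a\|\leqslant C.$$

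*Proof.* For $\tau\geqslant1$ let $u_\tau=\chi e^{i\tau s}$. Since $|\nabla s|=1$, every smooth $b$ supported in the tube satisfies
$$(\Delta-\tau^2)(be^{i\tau s})=e^{i\tau s}\big(\Delta b+i\tau(b\Delta s-2\nabla s\cdot\nabla b)\big).$$
Iterating gives $\|(\Delta-\tau^2)^nu_\tau\|\leqslant C_n\tau^n$.

Put $v_\tau=(S-\mathbf 1_{\tau\leqslant\lambda})u_\tau$. For every $\psi_j$ occurring in $v_\tau$, the number $\lambda$ lies between $\lambda_j$ and $\tau$. Hence $|\lambda_j^2-\tau^2|$ is at least $\tau|\lambda-\tau|$, and also at least $|\lambda_j^2-\lambda^2|$. The bounds with $n\leqslant3$ now give
$$\|v_\tau\|+\tau^{-1}\|(\Delta-\lambda^2)v_\tau\|\leqslant C(1+|\tau-\lambda|)^{-2}.\tag{2}$$

The functions $h_a=(1-\chi)y+\frac2\pi\chi\operatorname{Si}(s-a)$ are smooth, uniformly in $a$, and
$$y_a=h_a+\frac2\pi\int_1^\infty\operatorname{Im}(e^{-i\tau a}u_\tau)\frac{d\tau}\tau$$
as an improper integral in $L^2$. Stopping the integral at $\lambda$ gives $G_a$. Therefore
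$$R_a=(S-I)h_a+\frac2\pi\int_1^\infty\operatorname{Im}(e^{-i\tau a}v_\tau)\frac{d\tau}\tau.$$
The first term is $O(\lambda^{-n})$ for every $n$ in every Sobolev norm, and so also uniformly. The second is bounded pointwise by $\int_1^\infty|v_\tau|\,d\tau/\tau$, which does not depend on $a$. Integrating (2) proves both claims. $\square$

By Plancherel's theorem, $\int_{\mathbb R}(\operatorname{sign}-\frac2\pi\operatorname{Si})^2=4/\pi$. Lemma 1 thus determines the squared error:
$$\lambda\|y_a-Sy_a\|^2\longrightarrow\tfrac4\pi P(a)\qquad\text{uniformly in }a.\tag{3}$$

## 3 Classification Error for Smooth Boundaries

Most of the squared error (3) comes from a layer of width $1/\lambda$ around the boundary. The classification error depends instead on how far the zero of the fit moves within this layer. This viewpoint is familiar from nearest neighbor rules [15]. We begin with a single line crossing the boundary.

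**Lemma 2.** *On $|t|\leqslant1/\lambda$, suppose that*
$$c\lambda|t|\leqslant\operatorname{sign}(t)g(t)\leqslant\tfrac2\pi\lambda|t|,\qquad |g(t)-\tfrac2\pi\lambda t|\leqslant C\lambda^2t^2.$$
*For $r\in C^1$, let $M=\max(|r|+|r'|/\lambda)$, and let $L$ be the length of $\{|t|\leqslant1/\lambda:\ t(g+r)\leqslant0\}$. Then*
$$L\geqslant\frac{\pi|r(0)|}{2\lambda}(1-C'M),\qquad\text{and}\qquad L\leqslant\frac{\pi|r(0)|}{2\lambda}(1+C'M)\quad\text{if }M\leqslant c_0.$$
*Here $c_0,C'>0$ depend only on $c$ and $C$.*

*Proof.* By symmetry assume $r(0)\geqslant0$. For $t<0$ we have $g+r\geqslant r(0)-(\frac2\pi+M)\lambda|t|$. Since $r(0)\leqslant M$, this gives $L\geqslant r(0)/(\lambda(\frac2\pi+M))$, and hence the lower bound.

If $M\leqslant c/2$, then $g+r>0$ for $t>0$. If $t<0$ and $g+r\geqslant0$, then $\lambda|t|\leqslant2r(0)/c\leqslant2M/c$. The second hypothesis improves this to $(\frac2\pi-O(M))\lambda|t|\leqslant r(0)$, which gives the upper bound. $\square$

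We apply the lemma along the normals to $\Sigma_a$. For a smooth function $R$, let $M_R(x)$ be the quantity $M$ on the normal through $x\in\Sigma_a$, and put $\|R\|_\lambda=\|R\|+\lambda^{-2}\|\Delta R\|$. Elliptic regularity gives $\|R\|_{H^j}\leqslant C\lambda^j\|R\|_\lambda$ for $j\leqslant2$. The Sobolev inequality on an interval of length $2/\lambda$ then yields
$$\int_{\Sigma_a}M_R^2\,d\sigma_a\leqslant C\lambda\|R\|_\lambda^2.\tag{4}$$

Outside the layer $|s-a|\leqslant1/\lambda$ we have $y_aG_a\geqslant c$, so $G_a+R$ errs there on a set of measure at most $C\|R\|^2$. By (4), the normals with $M_R>c_0$ occupy a part of the layer of measure at most $C\|R\|_\lambda^2$. Within the layer, $d\mu=(1+O(1/\lambda))\,ds\,d\sigma_a$. Consequently
$$\operatorname{err}_a(G_a+R)\leqslant\frac C\lambda\int_{\Sigma_a}|R|\,d\sigma_a+C\|R\|_\lambda^2,\tag{5}$$
$$\operatorname{err}_a(G_a+R)\geqslant\Big(1-\frac C\lambda\Big)\frac{\pi}{2\lambda}\int_{\Sigma_a}|R|\,(1-CM_R)\,d\sigma_a.\tag{6}$$
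Note that $\|R_a\|_\lambda\leqslant C/\lambda$ by Lemma 1.

We also use the restriction theorem of Burq, Gérard and Tzvetkov [5], in its form for spectral clusters (see also [16]). Let $\Delta_0$ be the Laplace–Beltrami operator of a closed manifold, let $\Pi_j$ be the spectral projection of $\sqrt{\Delta_0}$ onto $[j,j+1)$, and let $\Sigma$ be a smooth closed hypersurface. Then
$$\|\Pi_jf\|_{L^2(\Sigma)}\leqslant C(1+j)^{1/4}\|f\|_{L^2}.\tag{7}$$

**Theorem 1.** *For every smooth positive density and every smooth boundary,*
$$\operatorname{err}(S_ky)\leqslant C\lambda^{-7/4}\asymp k^{-7/(4d)}.$$
*Moreover, on average over shifts of the boundary,*
$$\frac12\int_{-\delta}^{\delta}|P'(a)|\,da-o(1)\ \leqslant\ \lambda^2\int_{-\delta}^\delta\operatorname{err}_a(S_ky_a)\,da\ \leqslant\ C.$$

*Proof.* The operator $\Delta-\Delta_0$ has order one, so Lemma 1 gives $\|(\Delta_0-\lambda^2)R_0\|\leqslant C$. It follows that $\sum_j(1+|j-\lambda|)^2\|\Pi_jR_0\|^2\leqslant C\lambda^{-2}$. By (7) and Cauchy–Schwarz,
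$$\|R_0\|_{L^2(\Sigma)}\leqslant\frac C\lambda\Big(\sum_{j\geqslant0}\frac{(1+j)^{1/2}}{(1+|j-\lambda|)^2}\Big)^{1/2}\leqslant C\lambda^{-3/4}.\tag{8}$$
Inserting this in (5) proves the first claim.

For the second, write $[\![F]\!]=\int_{-\delta}^\delta\int_{\Sigma_a}F\,d\sigma_a\,da$, where $F$ may depend on $a$. Lemma 1 and (4) give
$$[\![R_a^2]\!]\leqslant\|R^*\|^2\leqslant C\lambda^{-2},\qquad[\![M_{R_a}^2]\!]\leqslant C\lambda^{-1}.\tag{9}$$
The upper bound follows by integrating (5).

For the lower bound we differentiate the squared error. We have $\|y_a-Sy_a\|^2=1-\sum_{j\leqslant k}\langle y_a,\psi_j\rangle^2$ and $\frac d{da}\langle y_a,\psi_j\rangle=-2\int_{\Sigma_a}\psi_j\,d\sigma_a$. Thus
$$\frac d{da}\|y_a-Sy_a\|^2=4\int_{\Sigma_a}Sy_a\,d\sigma_a=4\int_{\Sigma_a}R_a\,d\sigma_a.\tag{10}$$
Total variation is lower semicontinuous under pointwise convergence, so (3) implies
$$\liminf_{k\to\infty}\ \lambda[\![\,|R_a|\,]\!]\geqslant\frac1\pi\int_{-\delta}^\delta|P'(a)|\,da.\tag{11}$$
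By (9), $[\![\,|R_a|M_{R_a}]\!]=O(\lambda^{-3/2})$. Integrating (6) completes the proof. $\square$

Unless $P$ is constant, the average classification error is therefore of order $k^{-2/d}$, the *square* of the squared error.

The proof also shows the direction of the mistakes. By (3) and (10), $\lambda\int_{\Sigma_a}Sy_a\,d\sigma_a$ converges to $P'(a)/\pi$ as a distribution in $a$. A positive value of the fit on $\Sigma_a$ pushes its zero toward smaller $s$. In this averaged sense, the fitted boundary moves so as to reduce its $p^{3/2}$-weighted area, which agrees with the low density reading of the method in [13]. Thresholding the heat flow is well known to move a boundary by mean curvature [12], and (10) is modeled on the variational account of that fact in [7].

## 4 The Worst Case

The exponent $7/4$ might appear to be an artifact of (7). For it to be attained, the eigenfunctions near the cutoff must carry a large part of $y$, which requires waves that cross $\Sigma$ at right angles. They must also concentrate on $\Sigma$, which requires waves that run along it. We show that one eigenfunction can do both, by tunneling between two valleys of the density. That true eigenfunctions can mix well separated approximate ones is an observation of Arnold [1].

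**Theorem 2.** *For every $d\geqslant2$, there are a smooth positive density on the flat torus $(\mathbb R/2\pi\mathbb Z)^d$ and a target with smooth boundary such that*
$$\operatorname{err}(S_ky)\geqslant c\,k^{-7/(4d)}$$
*for infinitely many $k$. These $k$ satisfy $\lambda_k<\lambda_{k+1}$, so the choice of eigenbasis plays no role.*

*Proof.* Call the first two coordinates $x$ and $z$. The density will be an even function of $x$ alone. We do not normalize it, as this changes only constants. Fix a smooth, even, $2\pi$-periodic $p_0$ such that

- $p_0=1+x^2$ near $0$, and $p_0>1$ on $(0,1)$;
- $p_0(1)=1$, and $p_0'<0$ on $[1,3/2)$;
- $p_0=1/2$ on $[3/2,\pi]$.

On $[0,\pi]$ we take $p=p_0+\eta$, where $\eta$ belongs to the set $\mathcal U$ of smooth functions supported in $[2,3]$ with $\sup|\eta|<1/4$.

For a large integer $m$ and a number $E$, let $f$ solve
$$(p^2f')'=p\,(m^2p-E)f,\qquad f(0)=1,\quad f'(0)=0.\tag{12}$$
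If $f'(\pi)=0$, the even extension of $f$ gives an eigenfunction $f(x)e^{imz}$ of $\Delta$, with eigenvalue $E$. We consider $m^2\leqslant E\leqslant m^2+C_0m$, where $C_0$ is fixed in Step 1. The two masses
$$I_0=\int_0^{1/2}f^2,\qquad I_1=\int_{1/2}^2f^2$$
are continuous in $E$ and do not depend on $\eta$.

We use two consequences of (12). First, define $\mathcal D(g)=\int_0^1\big(p^2g'^2+m^2p(p-1)g^2\big)$, and note that $p-1\geqslant cx^2(1-x)$ on $[0,1]$. For a smooth $\zeta$ with $\zeta(1)f'(1)=0$, multiplying (12) by $\zeta^2f$ gives
$$\mathcal D(\zeta f)=(E-m^2)\int_0^1p\,\zeta^2f^2+\int_0^1p^2\zeta'^2f^2.\tag{13}$$

Second, put $Q=p^3(E-m^2p)$ and $W=Qf^2+(p^2f')^2$. Where $Q>0$, put $V=W/Q\geqslant f^2$. Then
$$W'=Q'f^2,\qquad V'=-(p^2f')^2Q'/Q^2,\qquad Q'=p^2p'(3E-4m^2p).$$
Let $b\in(1,3/2)$ satisfy $p(b)=4/5$, and fix $1/2<b_1<b_2<1$ with $p'<0$ on $[b_1,b]$. On $[b_1,b]$ we have $Q'\geqslant cm^2$. On $[b,\pi]$ we have $Q\asymp m^2$ and $|Q'|\leqslant Cm^2$. Hence, for $E>m^2$,
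$$V\text{ is nonincreasing on }[1,b],\qquad V\asymp V(b)\text{ on }[b,\pi].\tag{14}$$
The constants depend on $\eta$ only for $x>2$.

*Step 1: balancing the masses.* At $E=m^2$, equation (12) shows that $f$ is increasing on $[0,1]$. Thus $I_1>I_0$.

Next let $E$ be the lowest Neumann eigenvalue of (12) on $[0,1]$, so that $f'(1)=0$. Then $E-m^2$ is the minimum of $\mathcal D(g)/\int_0^1pg^2$. A bump of width $m^{-1/2}$ at the origin shows that $m^2<E\leqslant m^2+C_0m$ for a constant $C_0$.

Rescale $f$ so that $\int_0^1f^2=1$. Taking $\zeta=1$ in (13) gives $\int_{1/4}^{1/2}f^2\leqslant C/m$. Now take $\zeta=0$ on $[0,1/4]$ and $\zeta=1$ on $[1/2,1]$. For $g=\zeta f$ we obtain
$$\mathcal D(g)\leqslant Cm\int_0^1g^2+C/m.$$
On the other hand, let $h=m^{-2/3}$. Comparing $g(x)$ with $g(x-h)$ for $x>1-h$ gives
$$\int_0^1g^2\leqslant Ch^2\int_0^1g'^2+\frac Ch\int_0^1(1-x)g^2\leqslant Cm^{-4/3}\mathcal D(g).$$
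So $\mathcal D(g)\leqslant C/m$, and $f^2\leqslant C/m$ on $[1/2,1]$. Since $V(1)=f(1)^2$, (14) extends this bound to $[1/2,2]$. Thus $I_1<I_0$ at this value of $E$.

By continuity, the open set
$$U_m=\{E\in(m^2,m^2+C_0m):\ 1/2<I_1/I_0<2\}$$
is nonempty for all large $m$. It does not depend on $\eta$.

*Step 2: the shape of a balanced solution.* Let $E\in U_m$, and rescale $f$ so that $I_0=1$. In (13) take $\zeta=1$ on $[0,b_2]$ and $\zeta(1)=0$. This gives
$$\int_0^{b_2}x^2f^2\leqslant C/m.\tag{15}$$
At least half of $I_0$ therefore lies in an interval $[0,Cm^{-1/2}]$. In the variable $\sqrt m\,x$, equation (12) has bounded coefficients on this interval, so $|f|\leqslant C|f(0)|$ there by Gronwall's inequality. Hence
$$|f(0)|\geqslant c\,m^{1/4}.\tag{16}$$

By (15), some $x_0\in[b_1,b_2]$ has $f(x_0)^2\leqslant C/m$, and so $W(x_0)\geqslant-Cm$. Integrating $W'=Q'f^2$ gives $\int_{x_0}^bf^2\leqslant CV(b)+C/m$. Together with (14) and (15), this yields
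$$1/2<I_1\leqslant CV(b)+C/m.$$
Thus $V(b)\geqslant c$. On $[3/2,2]$ the density is constant, so
$$f=\alpha\cos(\omega x+\beta),\qquad\omega=\sqrt{2E-m^2}\in(m,m+C_0),\qquad\alpha=\sqrt V.\tag{17}$$
We have $\alpha\geqslant c$ by (14), and $\alpha\leqslant C$ because $I_1<2$. Using (14) once more, $\int_0^\pi f^2\asymp1$.

*Step 3: choosing the density.* Let $\mathcal O_m$ be the set of $\eta\in\mathcal U$ for which (12) has a Neumann eigenvalue on $[0,\pi]$ lying in $U_m$. By the min-max principle, $\mathcal O_m$ is open. We claim that $\bigcup_{m\geqslant m_0}\mathcal O_m$ is dense in $\mathcal U$, in the $C^\infty$ topology, for every $m_0$.

Pick $E\in U_m$. On $[2,\pi]$ write $f=\sqrt V\cos\theta$ and $p^2f'=-\sqrt{QV}\sin\theta$. Then $\theta(2)$ does not depend on $\eta$, and
$$\theta'=\sqrt Q/p^2+O(|Q'|/Q)=m\sqrt{(1-p)/p}+O(1).$$
Fix $\eta\in\mathcal U$, a nonzero bump $\eta_0\geqslant0$ supported in $[2,3]$, and a small $\epsilon>0$. Replacing $\eta$ by $\eta+\epsilon\eta_0$ changes $\theta(\pi)$ by at least $c\epsilon m-C$. For large $m$, some $\eta+t\eta_0$ with $0\leqslant t\leqslant\epsilon$ therefore has $\theta(\pi)\in\pi\mathbb Z$, that is, $f'(\pi)=0$. This proves the claim.

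By Baire's theorem, some $\eta$ belongs to infinitely many $\mathcal O_m$. We fix this $\eta$, and consider these $m$ and the corresponding eigenfunctions $\psi=f(x)e^{imz}$, scaled as in Step 2.

*Step 4: choosing the target.* Let $D\subset(3/2,2)\times(0,1)$ be a smooth convex region whose boundary contains exactly one segment. Choose this segment to have Euclidean outer normal $(1,1)/\sqrt2$ and length at most $1/C_0$. Put
$$y=\operatorname{sign}(\sin x)-2\cdot\mathbf 1_D(x,z).$$
The first term is orthogonal to $\psi$. For the second, the Euclidean divergence theorem gives
$$\int_De^{i(\pm\omega x+mz)}\,dx\,dz=\frac1{im}\oint_{\partial D}e^{im(z\pm x)}\,e^{\pm i(\omega-m)x}\,\nu_z,$$
where $\nu$ is the outer normal. Off the segment, the phases $z\pm x$ have finitely many stationary points, so that part of the boundary integral tends to zero. The same holds on the segment for the minus sign. For the plus sign, $z+x$ is constant on the segment and $(\omega-m)x$ varies by at most $1$, so the contribution has modulus at least $c$. By (17), $|\langle y,\psi\rangle|\geqslant c/m$.

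Let $k^-$ and $k^+$ be the numbers of eigenvalues $<E$ and $\leqslant E$. Then $S_{k^+}y-S_{k^-}y$ is the projection of $y$ onto the eigenspace of $E$. Among the functions $g(x)e^{imz}$ in this eigenspace, those with $g$ even are multiples of $\psi$, and those with $g$ odd vanish at $x=0$. The restriction of the projection to $\{x=0\}\subset\Sigma$ thus has Fourier coefficient $\langle y,\psi\rangle f(0)/\|\psi\|^2$ at $e^{imz}$. By (16), its modulus is at least $cm^{-3/4}$.

So for $k=k^+$ or $k=k^-$ we have $\int_\Sigma|S_ky|\,d\sigma_0\geqslant cm^{-3/4}$, and $\lambda_k\asymp m$ by (1). On $\Sigma$ we have $S_ky=R_0$, and $\int_\Sigma|R_0|M_{R_0}\,d\sigma_0\leqslant C/\lambda$ by (4). Now (6) gives $\operatorname{err}(S_ky)\geqslant c\lambda^{-7/4}$. $\square$

The whole class boundary in this example lies in valleys of the density. The mistakes exhibited by the proof occur along $\{x=0\}$, where the boundary is flat and follows the bottom of a valley exactly. They are caused by the labels on $D$, which lies on the other side of a cluster.

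## 5 Oblique Boundaries in a Box

We now return to the example of [13]. A diagonal boundary runs into the corners of the box, so Theorem 1 does not apply. We compute the error directly.

**Theorem 3.** *Let $p$ be uniform on a box $[0,A]\times[0,B]\times\cdots$ in $\mathbb R^d$, with $A\neq B$, and let $y=\operatorname{sign}(x_1/A-x_2/B)$. Let the $\psi_j$ be the products of cosines, ordered by eigenvalue, and let $\lambda^2$ be the $k$-th Neumann eigenvalue of the ordinary Laplacian. Then*
$$\operatorname{err}(S_ky)=\frac2\pi\Big(\frac1{A^2}+\frac1{B^2}\Big)\frac{\log\lambda}{\lambda^2}+O(\lambda^{-2}).$$

*Proof.* Only the first two coordinates matter, and we may assume $A<B$. Put
$$u=\tfrac\pi2(x_1/A-x_2/B),\qquad v=\tfrac\pi2(x_1/A+x_2/B),\qquad v^*=\min(v,\pi-v).$$
The rectangle becomes $\{0\leqslant v\leqslant\pi,\ |u|\leqslant v^*\}$, which has area $\pi^2/2$. The even periodic extension of $y$ is
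$$\operatorname{sign}(\sin u)\operatorname{sign}(\sin v)=-\frac4{\pi^2}\sum_{m,n\text{ odd}}\frac{e^{i(mu+nv)}}{mn}.$$
Apart from ties on its boundary, $S$ keeps the terms in the ellipse $m^2+2\gamma mn+n^2\leqslant N^2$, where
$$\gamma=\frac{B^2-A^2}{B^2+A^2}\in(0,1),\qquad\lambda^2=\frac{\pi^2}4\Big(\frac1{A^2}+\frac1{B^2}\Big)N^2.$$

We first compute the fit on the diagonal. It equals $Sy(0,v)=-\frac4{\pi^2}\sum_{n\text{ odd}}e^{inv}c_n/n$, where $c_n$ is the sum of $1/m$ over the retained odd $m$. These lie between $Nw_-(n/N)$ and $Nw_+(n/N)$, with
$$w_\pm(t)=-\gamma t\pm\sqrt{1-(1-\gamma^2)t^2},\qquad|t|\leqslant t_0=(1-\gamma^2)^{-1/2}.$$
Define $\Phi(t)=\frac1{2t}\log|w_+(t)/w_-(t)|$ for $|t|\leqslant t_0$, and $\Phi=0$ otherwise. This function is even, and is smooth except at $\pm1$ and $\pm t_0$. Since $w_+w_-=t^2-1$, near $t=1$ it is $\frac1{2t}\log|t-1|$ plus a smooth function. Near $t_0$ it is $\sqrt{(t_0-t)_+}$ times a smooth function. Hence
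$$\hat\Phi(\xi)=\int\Phi(t)e^{it\xi}dt=-\frac{\pi\cos\xi}{|\xi|}+O(|\xi|^{-3/2}).$$

Let $b_n=\frac12\int_{(n-1)/N}^{(n+1)/N}\Phi$. For $0<n\leqslant t_0N$ we have $N|w_-|\asymp N$ and $N|w_+|\asymp|n-N|$. The sum of $1/m$ over odd $0<m\leqslant X$ is $\frac12\log X+\text{const}+O(1/X)$. It follows that
$$\Big|\frac{c_n}n-b_n\Big|\leqslant\frac CN\Big(\frac1{|n|}+\frac1{1+\big||n|-N\big|}+\frac1{\sqrt N}\Big).$$
When $\big||n|-N\big|<2$, this holds because both terms on the left equal $-\frac{\log N}{2N}+O(1/N)$. Both vanish for $|n|>t_0N+1$. So replacing $c_n/n$ by $b_n$ changes $Sy(0,\cdot)$ by $O(1/N)$ in $L^2$. By Poisson summation,
$$\sum_{n\text{ odd}}b_ne^{inv}=\frac12\sum_{j\in\mathbb Z}(-1)^j\,\hat\Phi\big(N(v+\pi j)\big)\frac{\sin(v+\pi j)}{v+\pi j}.$$
Let $N'$ be an even integer with $|N'-N|\leqslant1$, and let $T=\{v:v^*\geqslant1/N'\}$. On $T$ we conclude that
$$|Sy(0,v)|=\frac2\pi\frac{|\cos Nv^*|}{Nv^*}+O\big((Nv^*)^{-3/2}\big)+O_{L^2}(1/N).$$
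The mean of $|\cos|$ is $2/\pi$, and $T$ has two ends. Therefore
$$\int_T|Sy(0,v)|\,dv=\frac8{\pi^2}\frac{\log N}N+O(1/N),\qquad\|Sy(0,\cdot)\|_{L^{4/3}(T)}\leqslant CN^{-3/4}.\tag{18}$$

It remains to convert (18) into an area. Consider the partial sum of the square wave,
$$q(u)=\frac4\pi\sum_{0<m<N',\ m\text{ odd}}\frac{\sin mu}m=\frac2\pi\int_0^u\frac{\sin N't}{\sin t}\,dt.$$
It is symmetric about $\pi/2$, and the lobes of the integrand alternate and decrease up to that point. This gives the classical bounds $q(v)\geqslant c\min(1,Nv^*)$ and $|q(v)-1|\leqslant C/(Nv^*)$ on $(0,\pi)$. Also, $g=q$ satisfies the hypotheses of Lemma 2 with $N'$ in place of $\lambda$.

Put $R=Sy-q(u)q(v)$. Its frequencies lie in the symmetric difference of the retained set and the square $|m|,|n|<N'$. Those with $|m|\leqslant|n|$ satisfy $|n|\asymp N$ and $\big||n|-N\big|\leqslant|m|+1$, and the others satisfy the symmetric conditions. So
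$$\sum|\hat R(m,n)|^{4/3}\leqslant C\sum_{1\leqslant m\leqslant CN}m\,(mN)^{-4/3}\leqslant CN^{-2/3}.$$
By the Hausdorff–Young inequality, $\iint|N^{-j}\partial_u^jR|^4\leqslant CN^{-2}$ for $j=0,1,2$. The Sobolev inequality then shows that $M(v)=\max_{|u|\leqslant1/N'}(|R|+|\partial_uR|/N')$ satisfies $\int M^4dv\leqslant C/N$.

The part of the rectangle with $v\notin T$ has area $O(N^{-2})$. A mistake with $|u|>1/N'$ requires $|R|\geqslant c$, so such mistakes also have area $O(N^{-2})$. For $v\in T$, apply Lemma 2 with $r=R(\cdot,v)/q(v)$. The length $L(v)$ of the remaining mistakes satisfies
$$\Big|L(v)-\frac\pi{2N'}|Sy(0,v)|\Big|\leqslant\frac CN\Big(|Sy(0,v)|\Big(M(v)+\frac1{Nv^*}\Big)+M(v)^4\Big),$$
where the last term accounts for the case in which $M(v)$ is not small. By (18) and Hölder's inequality, the right side has integral $O(N^{-2})$ over $T$.

The total area of the mistakes is thus $\frac4\pi N^{-2}\log N+O(N^{-2})$. Dividing by $\pi^2/2$ and substituting for $N$ proves the theorem. $\square$

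This accounts for the ordering reported in [13]. For $y_1$, the fit is a partial sum of a square wave, so its error is zero for every $k\geqslant2$. For $y_2$ and $y_3$, the coefficients of $\lambda^{-2}\log\lambda$ are about $1.63$ and $2.76$.

The hypothesis $A\neq B$ matters. If $A=B$ and no eigenspace is split, the fit vanishes on the diagonal by symmetry, and the same proof gives $O(\lambda^{-2})$. The leading term is therefore due to the unequal sides, which were introduced in [13] only to separate the eigenvalues.

## 6 Finitely Many Labels

Suppose now that we observe $y(x_i)$ at $l$ independent points $x_i\sim\mu$, and let $\hat y$ be a least squares fit in $V_k$. Let $\hat y_a$ be the fit for the target $y_a$.

**Theorem 4.** *Let $k\to\infty$ with $k\log k=o(l)$. For every smooth boundary,*
$$\mathbb E\operatorname{err}(\hat y)\leqslant C\Big(k^{-7/(4d)}+k^{-1/d}\sqrt{k/l}\Big).$$
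*If $P$ is not constant on $[-\delta,\delta]$, then*
$$\int_{-\delta}^\delta\mathbb E\operatorname{err}_a(\hat y_a)\,da\ \asymp\ k^{-2/d}+k^{-1/d}\sqrt{k/l}.$$
*The upper bound in the second statement holds for any $P$.*

*Proof.* Put $\rho=\sqrt{k/l}$. Define $\Gamma f=\frac1l\sum_iK(\cdot,x_i)f(x_i)$ on $V_k$. For a fixed $0<\epsilon\leqslant1/2$, let $\mathcal E$ be the event $\|\Gamma-I\|\leqslant\epsilon$. By [6, Theorem 1],
$$\Pr(\mathcal E^c)\leqslant2k\exp\big(-c_\epsilon\, l/\sup_xK(x,x)\big).$$
By (1), this decays faster than any power of $k$. On $\mathcal E$ the normal equations give
$$\hat y_a=G_a+R_a+e,\qquad e=\Gamma^{-1}e_0,\qquad e_0=\frac1l\sum_iK(\cdot,x_i)\,(y_a-Sy_a)(x_i).$$
The summands of $e_0$ are independent and have mean zero. By (1) and (3), $\mathbb E\|e_0\|^2\leqslant C\rho^2/\lambda$. On $\mathcal E$ we have $\|e-e_0\|\leqslant2\epsilon\|e_0\|$. Since $\|f\|_\lambda\leqslant2\|f\|$ on $V_k$, inequality (4) gives
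$$\mathbb E\int_{\Sigma_a}\big(e_0^2+\mathbf 1_{\mathcal E}M_e^2\big)d\sigma_a\leqslant C\rho^2,\qquad\mathbb E\,\mathbf 1_{\mathcal E}\int_{\Sigma_a}(e-e_0)^2d\sigma_a\leqslant C\epsilon^2\rho^2.\tag{19}$$
Both upper bounds now follow from (5) with $R=R_a+e$, using (8) and (9) respectively.

For the lower bound we use (6) on $\mathcal E$. By (9) and (19), its correction term satisfies
$$\mathbb E\,\mathbf 1_{\mathcal E}[\![\,|R_a+e|\,M_{R_a+e}]\!]\leqslant C(\lambda^{-1}+\rho)(\lambda^{-1/2}+\rho)=o(\lambda^{-1}+\rho),$$
and its main term satisfies
$$\mathbb E\,\mathbf 1_{\mathcal E}[\![\,|R_a+e|\,]\!]\geqslant\mathbb E[\![\,|R_a+e_0|\,]\!]-C\epsilon\rho-o(\lambda^{-1}+\rho).$$
Since $\epsilon$ may be taken small, it suffices to show that $\mathbb E[\![\,|R_a+e_0|\,]\!]\geqslant c(\lambda^{-1}+\rho)$. As $e_0$ has mean zero, we have pointwise
$$\mathbb E|R_a+e_0|\geqslant\max\big(|R_a|,\tfrac12\mathbb E|e_0|\big).$$
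Inequality (11) supplies the term $c/\lambda$. It remains to bound $\mathbb E|e_0(x)|$ from below for $x\in\Sigma_a$.

Elliptic regularity and Sobolev interpolation give $\|\nabla f\|_\infty\leqslant C\lambda^{1+d/2}\|f\|$ on $V_k$. Applied to $f=K(x,\cdot)$, this shows that $K(x,z)\geqslant ck$ on a ball $B_x$ of radius $c/\lambda$ around $x$. We take the radius small enough that also $|G_a|\leqslant1/4$ on $B_x$. Then $|y_a-Sy_a|\geqslant1/2$ almost everywhere on $B_x'=B_x\cap\{R^*\leqslant1/4\}$.

By Lemma 1 and Fubini's theorem, $\mu(B_x')\geqslant\mu(B_x)/2\geqslant c/k$ for all $x$ outside a set of measure $O(\lambda^{-2})$. For these $x$, symmetrization and Khintchine's inequality give
$$\mathbb E|e_0(x)|\geqslant c\,\frac kl\,\mathbb E\sqrt{\#\{i:x_i\in B'_x\}}\geqslant c\rho,$$
because the count is binomial with mean $\asymp l/k\to\infty$. Integrating over $|s(x)|\leqslant\delta$ completes the proof. $\square$

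For $d\geqslant3$ and nonconstant $P$, the best order for the number of eigenvectors within the range of Theorem 4 is
$$k\asymp l^{d/(d+2)},\qquad\text{with average error of exact order}\quad l^{-2/(d+2)}.$$
For each individual boundary, the choice $k\asymp l^{2d/(2d+3)}$ gives error $O(l^{-7/(4d+6)})$.

Both rates are polynomially faster than $l^{-1/d}$ when $d\geqslant3$. By (3), the inequality $\operatorname{err}(f)\leqslant\|y-f\|^2$ cannot improve on $l^{-1/d}$ for any $k\leqslant l$. The exponents $d/(d+2)$ and $2/(d+2)$ also appear in [18], but there they describe the squared error for targets with a finite Laplacian regularizer. For our targets the regularizer is infinite.

## 7 Discussion

The Eigenvector method classifies much better than it regresses. With all points labeled, its squared error has order $k^{-1/d}$. Its classification error is $O(k^{-2/d})$ on average over shifts, and has order $k^{-7/(4d)}$ in the worst case. With finitely many labels and $d\geqslant3$, taking many more than $l^{d/(d+2)}$ eigenvectors increases the average classification error, even though the labels contain no noise.

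The remaining error is not a limitation of the space $V_k$. In the setup of Section 1, let $\varphi$ be a smooth function with sign $y$ and nonzero gradient on $\Sigma$. Then $\|S\varphi-\varphi\|_\infty$, and with it $\operatorname{err}(S\varphi)$, decays faster than any power of $k$. Our rates describe least squares on $\pm1$ labels. They are not minimax rates, and estimators designed for smooth boundaries can do better [11].

Several questions remain. The lower bound in Theorem 1 is empty when $P$ is constant, and we do not know which boundaries have error $o(k^{-2/d})$. Theorem 2 provides only a subsequence of bad values of $k$, so it does not show that the rate $l^{-7/(4d+6)}$ is optimal once $k$ is tuned. Finally, we have taken the unlabeled sample to infinity first. It would be useful to know how many unlabeled points are needed for the faster rates to appear.
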